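\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\luc}{\ell_{\mathrm{uc}}}
\newcommand{\lF}{\mathsf{F}}
\newcommand{\lD}{\mathsf{D}}

\begin{document}

\title{Exact Data Rate Conditions for Local Stabilization of Nonlinear Systems Under DoS Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the data rate needed for local exponential stabilization of a nonlinear plant over a channel with acknowledgements under Denial-of-Service (DoS) attacks.
The plant is continuously differentiable, and its sampled linearization is unstable and stabilizable.
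The attacks obey frequency and duration budgets that grow at positive rates from the initial time, so outages may be arbitrarily long.
Kato, Cetinkaya, and Ishii gave a sufficient condition in this setting.
We give three necessary and sufficient conditions for deterministic schemes.
If the model is known exactly, the delivered rate must exceed the entropy of the linearization.
If the scheme must tolerate every remainder sequence within a norm bound of a given order, the threshold is another explicit function of the eigenvalues, which can be strictly larger, and the uncontrollable modes must decay fast enough.
If the bound is a sector bound and the input is zero at packet losses, an inequality of the form found by Kato et al.\ is exact once quadratic functions are replaced by norms and the Lipschitz bound by an entropy bound.
\end{abstract}

\section{Introduction}

Feedback loops that are closed over communication networks can be disrupted by an adversary who simply prevents packets from arriving.
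Such Denial-of-Service (DoS) attacks need not follow any probability law.
De Persis and Tesi \cite{DT} therefore described them by deterministic bounds on their frequency and duration in every time window.
A larger class is obtained when the bounds are imposed only on the intervals $[0,t]$, as in \cite{KCI}.
The attacker can then save its resources and cause an outage whose length is proportional to the elapsed time.
This larger class is the subject of the present paper.

A network also limits the number of bits in each packet.
Without attacks, the minimum rate for a linear plant is given by its unstable eigenvalues \cite{NE,TM}, and the same formula governs local stabilization of a nonlinear plant \cite{NEMM}.
Rates based on Lipschitz constants yield nonlocal results \cite{LH}.
Robustness requirements can raise the minimum rate, as shown for uncertain plants with Markovian losses in \cite{OI} and for nonlinear state estimation in \cite{MP}.
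Quantized control of linear plants under DoS was studied in \cite{WCI,FCITD,FCITD2}.
In particular, \cite{FCITD} shows, for the attacks of \cite{DT}, that it suffices to give each unstable coordinate an integer number of bits exceeding its growth rate divided by the fraction of delivered packets.

For nonlinear plants under DoS, the closest results that we know of are sufficient conditions.
Kato, Cetinkaya, and Ishii \cite[Theorem~1]{KCI} proved local stability for a linearization-based controller that applies zero input when a packet is lost.
Shi, Feng, and Ishii \cite{SFI} later obtained semiglobal stabilization of globally stabilizable plants under the attacks of \cite{DT}.
Both require the delivered rate to exceed the state dimension times a Lipschitz constant of the plant.

We obtain exact conditions for the local problem.
Let $r$ be the logarithm of the alphabet size, let $\rho$ be the asymptotic fraction of packets that can be blocked, and let $\ell_1\ge\dots\ge\ell_n$ be the logarithms of the eigenvalue moduli of the sampled linearization.
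We assume that this linearization is unstable and stabilizable, that both attack budgets grow at positive rates, and that acknowledgements are available.
Our results concern exponential stabilization by deterministic schemes.
\begin{enumerate}
\item A known $C^1$ plant can be locally stabilized if and only if $(1-\rho)r>\sum_i\ell_i^+$ (Theorem~\ref{thm:exact}).
\item Suppose that the remainder of the linearization may be any sequence within a norm bound of order $1+\alpha$. Then stabilization is possible if and only if
\[
 r>\sum_{i=1}^n\Big(\ell_i+\frac{\rho}{1-\rho}\max\Big\{\ell_i,\frac{\ell_1}{1+\alpha}\Big\}\Big)^+
\]
and the uncontrollable modes satisfy an explicit decay bound (Theorem~\ref{thm:robust}).
\item For $\alpha=0$ and zero input at packet losses, stabilization is possible if and only if two norms satisfy a set of inequalities (Theorem~\ref{thm:zero}). The hypothesis of \cite[Theorem~1]{KCI} is a special case of this condition.
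\end{enumerate}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:quant} constructs the quantizer used throughout.
The three theorems are proved in Section~\ref{sec:main}.
Section~\ref{sec:ex} evaluates them on examples, and Section~\ref{sec:concl} closes the paper.
The lemmas are proved in the appendices.

We write $\R_+$ and $\Z_+$ for the nonnegative reals and integers, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $s^+:=\max\{s,0\}$.
Positive parts and inequalities of vectors are taken componentwise.
The letter $C$ denotes positive constants that do not depend on time and may change from line to line.

\section{Problem Formulation}
\label{sec:problem}

The plant, channel, and attack model below follow \cite{KCI}, except that no Lipschitz constant is needed and the alphabet size is arbitrary.

\subsection{Nonlinear Plant and Its Linearization}

The plant is
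\begin{equation}
 \dot x(t)=f(x(t),u(t)),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
 \label{eq:plant}
\end{equation}
where $f$ is $C^1$ and $f(0,0)=0$.
With sampling period $T>0$, put $t_k:=kT$ and $x_k:=x(t_k)$, and let $u(t)=u_k$ on $[t_k,t_{k+1})$.
Near the origin we have $x_{k+1}=\phi_T(x_k,u_k)$ for a $C^1$ map $\phi_T$.
If $A_c$ and $B_c$ are the Jacobians of $f$ at the origin, then
\begin{equation}
 x_{k+1}=Ax_k+Bu_k+w_k,\qquad A:=\e^{A_cT},\quad B:=\int_0^T\e^{A_cs}\,\mathrm{d}s\,B_c,
 \label{eq:lin}
\end{equation}
with remainder $w_k=o(\|x_k\|+\|u_k\|)$.

Let $\ell_1\ge\dots\ge\ell_n$ be the logarithms of the moduli of the eigenvalues of $A$, counted with multiplicity.
Let $\luc$ be the largest such logarithm among the uncontrollable eigenvalues of $(A,B)$, with $\luc=-\infty$ if there are none.

\begin{assumption}\label{as:plant}
The pair $(A,B)$ is unstable and stabilizable in the sense that $\ell_1>0>\luc$.
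\end{assumption}

We use the entropy function
\[
 H(\gamma):=\sum_{i=1}^n(\ell_i+\gamma)^+,\qquad \gamma\ge0,
\]
which is continuous, strictly increasing, and unbounded.

\subsection{Data Rate Limitation}

At each $t_k$, one symbol from an alphabet of size $M\ge2$ is sent, and we set $r:=\ln M$.
We write $\theta_k=1$ if this packet is lost and $\theta_k=0$ otherwise.
The encoder learns $\theta_k$ by an acknowledgement before $t_{k+1}$.

A \emph{scheme} consists of two families of deterministic maps, defined on all histories.
The encoder selects the $k$th symbol from $x_0,\dots,x_k$ and $\theta_0,\dots,\theta_{k-1}$.
The controller selects $u_k$ from $\theta_0,\dots,\theta_k$ and the symbols delivered up to and including step $k$.
The scheme is \emph{zero-input} if $u_k=0$ whenever $\theta_k=1$.

\subsection{Averagely Constrained DoS Attacks}

An attack is a finite or countable family of compact time intervals, possibly single points.
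A packet is lost exactly when its transmission time lies in one of them.
Let $N(t)$ be the number of intervals starting in $[0,t]$, and let $|\mathcal A(t)|$ be the length of the part of $[0,t]$ that they cover.

\begin{assumption}\label{as:dos}
The \emph{admissible} attacks are those with
\[
 N(t)\le\kappa_F+\rho_Ft,\qquad |\mathcal A(t)|\le\kappa_D+\rho_Dt,\qquad t\ge0,
\]
where $\kappa_F,\kappa_D\ge0$ and $\rho_F,\rho_D>0$ are known, and $\rho:=\rho_D+\rho_FT<1$.
\end{assumption}

We set
\[
 \kappa:=\kappa_F+\frac{\kappa_D}{T},\qquad \beta:=\frac{\rho}{1-\rho},\qquad a:=(\rho_FT,\rho_D).
\]
Let $\chi_k:=\sum_{j<k}\theta_j$ count the losses before step $k$.
Let $\omega_k$ count the outages begun before step $k$, that is, the indices $j<k$ with $\theta_j=1$ and $\theta_{j-1}=0$, where $\theta_{-1}:=0$.

To construct attacks, we give each step a \emph{label}.
The label $0$ means that the packet is delivered, $\lF$ that it is blocked by a new interval, and $\lD$ that it is blocked by prolonging the previous interval.
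Thus $\lD$ may only follow $\lF$ or $\lD$.
The vector $U_k\in\Z_+^2$ counts the labels $\lF$ and $\lD$ at steps $0,\dots,k-1$.

\begin{lemma}\label{lem:dos}
Under Assumption~\ref{as:dos}, the following hold.
\begin{enumerate}
\item[(a)] Every admissible attack satisfies $\chi_k\le\kappa+\rho k$ and $\omega_k\le\kappa_F+\rho_FTk$.
\item[(b)] If a label sequence satisfies $U_k\le(k-2)^+a$ for all $k$, then some admissible attack blocks exactly the steps with nonzero labels.
\item[(c)] There are integers $\tau_k=\beta k+O(1)$ such that, for every large $k$, some admissible attack blocks exactly the steps $k,\dots,k+\tau_k-1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:dos}.
\end{IEEEproof}

\subsection{Stabilization Objectives}

\begin{definition}\label{def:stab}
The plant is \emph{stabilizable with decay rate} $\gamma\ge0$ if, for every $\varepsilon>0$, there are $E_0>0$ and a scheme such that
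\begin{equation}
 \|x_k\|+\|u_k\|\le\varepsilon\e^{-\gamma k},\qquad k\in\Z_+,
 \label{eq:goal}
\end{equation}
for all $\|x_0\|\le E_0$ and all admissible attacks.
It is \emph{locally exponentially stabilizable} if this holds for some $\gamma>0$.
\end{definition}

For small $\varepsilon$, Gronwall's inequality gives $\|x(t)\|\le C(\|x_k\|+\|u_k\|)$ on $[t_k,t_{k+1}]$.
Hence \eqref{eq:goal} also controls the inter-sample behavior.

A design by linearization uses only $(A,B)$ and a bound on the remainder.
We formalize this as follows.

\begin{definition}\label{def:rob}
Let $\alpha\ge0$.
The pair $(A,B)$ is \emph{$\alpha$-robustly stabilizable} if there are $c,\gamma>0$ with the following property.
For every $\varepsilon>0$, there are $E_0>0$ and a scheme such that the solutions of \eqref{eq:lin} satisfy \eqref{eq:goal} for all $\|x_0\|\le E_0$, all admissible attacks, and all sequences $(w_k)$ with
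\begin{equation}
 \|w_k\|\le c\,(\|x_k\|+\|u_k\|)^{1+\alpha}.
 \label{eq:rem}
\end{equation}
\end{definition}

If the remainder of \eqref{eq:plant} satisfies \eqref{eq:rem} on $\|x\|+\|u\|\le\varepsilon$, then induction on $k$ shows that such a scheme achieves \eqref{eq:goal} for \eqref{eq:plant}.
The case $\alpha=0$ therefore applies to every $C^1$ plant.
For $\alpha>0$, rescaling $(x,u)$ shows that the value of $c$ is immaterial, so the case $\alpha=1$ applies to every $C^2$ plant.

\section{Quantized Control via Linearization}
\label{sec:quant}

We now build a quantizer whose error in each mode follows a prescribed scale, and then close the loop around it.
Rotating boxes in Jordan coordinates and sharing the channel among modes are standard \cite{NE,TM}.
Enlarging the box after a loss is the mechanism of \cite{KCI,WCI,FCITD}.
Here we need constants that remain uniform over arbitrarily long outages and that leave room for the remainder.

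\subsection{Encoding/Decoding Scheme}

Fix real numbers $d_i,g_i$, $i=1,\dots,n$, with
\begin{equation}
 g_i>\ell_i,\qquad \sum_{i=1}^n(\ell_i+d_i)^+<r.
 \label{eq:dg}
\end{equation}
A \emph{scale} $S$ is a family of positive numbers $S_{i,k}$, each determined by $\theta_0,\dots,\theta_{k-1}$, such that $S_{i,k}=S_{j,k}$ whenever $\ell_i=\ell_j$, and
\begin{equation}
 S_{i,k+1}\ge
 \begin{cases}
 \e^{-d_i}S_{i,k}&\text{if }\theta_k=0,\\
 \e^{g_i}S_{i,k}&\text{if }\theta_k=1.
 \end{cases}
 \label{eq:scale}
\end{equation}
We write $\underline S_k:=\min_iS_{i,k}$ and $\overline S_k:=\max_iS_{i,k}$.

Choose $\eta>0$ so that $g_i\ge\ell_i+\eta$ and the numbers $r_i:=(\ell_i+d_i)^++\eta$ satisfy $\sum_ir_i\le r$.
Put
\[
 Y:=(n+1)r,\qquad \sigma_0:=\tfrac12(1-\e^{-\eta})\min_i\min\{\e^{-d_i},\e^{g_i}\}.
\]
The quantizer operates in real Jordan coordinates, rescaled so that the nilpotent part is small.
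In these coordinates,
\begin{equation}
 A=\Sigma O+J,\qquad \Sigma=\operatorname{diag}(\e^{\ell_1},\dots,\e^{\ell_n}),\qquad \|J\|\le\frac{\sigma_0}{\sqrt n\,\e^{Y}},
 \label{eq:jordan}
\end{equation}
where $O$ is orthogonal, and $O$ and $J$ couple only coordinates with equal $\ell_i$.

Both ends store $\xi_k\in\R^n$ and $y_k\in\R_+^n$, starting from $\xi_0=y_0=0$.
The quantization region is
\[
 \mathcal Q_k:=\{\xi_k+O^kz:\ |z_i|\le E_{i,k}\text{ for all }i\},\qquad E_{i,k}:=S_{i,k}\e^{y_{i,k}}.
\]
Thus $y_{i,k}$ measures how far the $i$th side lags behind its scale.
Let $i_k$ be the first index that maximizes $y_{i,k}$.
The encoder divides side $i_k$ into $M$ equal parts and sends the index of a resulting slab that contains $x_k$, or a fixed symbol if there is none.
The estimate $q_k$ is the center of the indicated slab if $\theta_k=0$, and $q_k:=\xi_k$ if $\theta_k=1$.
The updates are
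\begin{equation}
 \xi_{k+1}:=Aq_k+Bu_k,\qquad
 y_{i,k+1}:=
 \begin{cases}
 (y_{i,k}+r_i-r\mathbf 1_{\{i=i_k\}})^+&\text{if }\theta_k=0,\\
 y_{i,k}&\text{if }\theta_k=1.
 \end{cases}
 \label{eq:update}
\end{equation}
The acknowledgements allow the encoder to reproduce $q_k$ and $u_k$.

\begin{lemma}\label{lem:quant}
There are $\sigma,C_q>0$, depending only on $A$, $r$, and the numbers $d_i,g_i$, such that the following holds for \eqref{eq:lin} with any scale, control law, and loss sequence.
If $\|x_0\|\le\sigma\underline S_0$ and $\|w_j\|\le\sigma\underline S_j$ for all $j<k$, then $\|x_k-q_k\|\le C_q\overline S_k$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:quant}.
\end{IEEEproof}

\subsection{Closed-Loop Estimate}

The next lemma reduces each of our sufficiency proofs to the choice of a scale and of an envelope $X_k$ for the state.

\begin{lemma}\label{lem:loop}
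Let $\alpha\ge0$, let $\Theta$ be a set of loss sequences, and let $S$ be a scale.
Let $u_k$ be a function of $q_k$ and $\theta_k$.
Suppose that there are constants $C_1\ge1$ and $\lambda\in(0,1)$ and, for each sequence in $\Theta$, numbers $X_k>0$ and norms $W_k$ such that, for all $k$ and all values of $q_k$,
\begin{gather}
 \overline S_k\le C_1X_k,\qquad X_k^{1+\alpha}\le C_1\underline S_k,\qquad X_k\le C_1X_{k+1},\label{eq:h1}\\
 C_1^{-1}\|\cdot\|\le W_k\le C_1\|\cdot\|,\qquad \|u_k\|\le C_1\|q_k\|,\qquad
 \frac{W_{k+1}(Aq_k+Bu_k)}{X_{k+1}}\le\lambda\frac{W_k(q_k)}{X_k}.\label{eq:h2}
\end{gather}
Then there are $c,C_2>0$, depending only on $A,\alpha,C_1,\lambda,\sigma,C_q$, with the following property.
If the quantizer uses the scale $\delta S$ with $0<\delta\le1$, if $\|x_0\|\le\sigma\delta\underline S_0$, and if \eqref{eq:rem} holds, then
\[
 \|x_k\|+\|u_k\|\le C_2\delta X_k
\]
for all $k$ and all loss sequences in $\Theta$.
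\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:loop}.
\end{IEEEproof}

If also $X_k\le C\e^{-\gamma k}$ uniformly on $\Theta$, then a small $\delta$ yields \eqref{eq:goal} for any prescribed $\varepsilon$.

\section{Main Results}
\label{sec:main}

We treat in turn a known model, a known linearization, and zero-input control.

\subsection{Stabilizability Condition for a Known Plant}

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:plant} and \ref{as:dos} hold for the plant \eqref{eq:plant}.
\begin{enumerate}
\item[(i)] If $0<\gamma<-\luc$ and $(1-\rho)r>H(\gamma)$, then the plant is stabilizable with decay rate $\gamma$.
\item[(ii)] If the plant is stabilizable with decay rate $\gamma\ge0$, then $(1-\rho)r\ge H(\gamma)$.
\end{enumerate}
In particular, it is locally exponentially stabilizable if and only if
\begin{equation}
 (1-\rho_D-\rho_FT)\ln M>\sum_{i=1}^n\ell_i^+ .
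 \label{eq:main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The last assertion follows from (i) and (ii), since $H$ is continuous and strictly increasing.

\emph{Proof of (i), evenly spread losses.}
Let $\Theta$ consist of the loss sequences with $|\chi_k-\rho k|\le\kappa+1$ for all $k$.
For $\zeta>0$, set
\[
 g_i:=\max\{\ell_i,-\gamma\}+\zeta,\qquad d_i:=\frac{\gamma+\rho g_i}{1-\rho}.
\]
Then $(\ell_i+d_i)^+\le g_i+d_i=((\ell_i+\gamma)^++\zeta)/(1-\rho)$, so \eqref{eq:dg} holds for small $\zeta$.
Take
\[
 S_{i,k}:=\e^{g_i\chi_k-d_i(k-\chi_k)}=\e^{-\gamma k+(g_i+d_i)(\chi_k-\rho k)},\qquad X_k:=\e^{-\gamma k}.
\]
These satisfy \eqref{eq:h1} on $\Theta$ with $\alpha=0$.
Since $\gamma<-\luc$, there is a gain $K$ for which $A+BK$ has spectral radius less than $\e^{-\gamma}$.
Hence there is a norm $W$ in which its induced norm is less than $\e^{-\gamma}$.
The choices $u_k=Kq_k$ and $W_k=W$ satisfy \eqref{eq:h2}.
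By Lemma~\ref{lem:loop}, for every $\varepsilon'>0$ there are $\bar E>0$ and a scheme that give $\|x_k\|+\|u_k\|\le\varepsilon'\e^{-\gamma k}$ for the plant \eqref{eq:plant}, whenever $\|x_0\|\le\bar E$ and the loss sequence is in $\Theta$.

\emph{Proof of (i), arbitrary admissible attacks.}
Put $k_0:=\lceil\kappa/(1-\rho)\rceil$ and $\varepsilon':=\varepsilon\e^{-\gamma k_0}$.
The controller applies zero input before step $k_0$.
Choose $E_0$ so that the free response satisfies $\|x_k\|\le\min\{\bar E,\varepsilon'\}$ for $k\le k_0$.

Knowing $x_0$ and $\phi_T$, the encoder computes $x_{k_0}$ at time zero.
It simulates the preceding scheme from this state, under the fictitious loss sequence that delivers exactly $\lfloor(1-\rho)j\rfloor$ of the first $j$ packets for every $j$.
This sequence belongs to $\Theta$.
The encoder lists the symbols delivered in the simulation, and at each real step it sends the first listed symbol that has not been acknowledged.
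Each symbol requires only a finite part of the simulation.

The controller stores the received symbols and, at step $k_0+j$, applies the $j$th simulated input.
For this it needs the first $\lfloor(1-\rho)(j+1)\rfloor$ listed symbols.
By Lemma~\ref{lem:dos}(a), the number it has received is at least
\[
 (1-\rho)(k_0+j+1)-\kappa\ge(1-\rho)(j+1).
\]
The real trajectory from step $k_0$ therefore equals the simulated one under every admissible attack, and \eqref{eq:goal} follows.

\emph{Proof of (ii).}
We use volume counting as in \cite{NE,NEMM}, with an invariant cone to handle the other modes.
Split $\R^n=\mathcal X^+\oplus\mathcal X^-$ into the spectral subspaces of $A$ with $\ell_i>-\gamma$ and $\ell_i\le-\gamma$.
Let $\Pi$ be the projection onto $\mathcal X^+$ along $\mathcal X^-$, let $A_+:=A|_{\mathcal X^+}$, and let $n_+:=\dim\mathcal X^+$.
Then
\begin{equation}
 H(\gamma)=\ln|\det A_+|+n_+\gamma.
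 \label{eq:Hdet}
\end{equation}
Definition~\ref{def:stab} does not depend on the norm.
We may thus use an inner product in which the splitting is orthogonal, $\|Av\|\ge b_+\|v\|$ on $\mathcal X^+$, and $\|Av\|\le b_-\|v\|$ on $\mathcal X^-$, with $b_+>b_-\ge0$.

Fix $\zeta>0$.
Choose $0<\eta<(b_+-b_-)/4$ so that every linear map of $\mathcal X^+$ within distance $2\eta$ of $A_+$ has determinant of modulus at least $\e^{-\zeta}|\det A_+|$.
Let $\mathcal C:=\{v:\|(I-\Pi)v\|\le\|\Pi v\|\}$.
For $v\in\mathcal C$ and $\|A'-A\|\le\eta$, we have
\begin{equation}
 \|\Pi A'v\|\ge(b_+-2\eta)\|\Pi v\|,\qquad \|(I-\Pi)A'v\|\le(b_-+2\eta)\|\Pi v\|.
 \label{eq:cone}
\end{equation}
In particular, $A'\mathcal C\subset\mathcal C$.
Choose $\varepsilon$ so that $\phi_T$ is $C^1$ with $\|D_x\phi_T-A\|\le\eta$ on a neighborhood of $\{\|x\|+\|u\|\le\varepsilon\}$.
Take $E_0$ and a scheme for this $\varepsilon$.

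Apply the attack of Lemma~\ref{lem:dos}(c), and put $k':=k+\tau_k$.
At most $M^k$ input words $(u_0,\dots,u_{k'-1})$ can occur.
Fix one of them.
Let $Z$ be the compact set of $x_0\in\mathcal X^+$ with $\|x_0\|\le E_0$ whose response to this word satisfies $\|x_j\|+\|u_j\|\le\varepsilon$ for $j<k'$ and $\|x_{k'}\|\le\varepsilon\e^{-\gamma k'}$.
The map $\Psi(x_0):=\Pi x_{k'}$ is $C^1$ near $Z$.

By the mean value formula, the difference of two responses starting in $Z$ is multiplied at each step by a matrix within $\eta$ of $A$.
Hence \eqref{eq:cone} shows that $\Psi$ is injective on $Z$.
Also by \eqref{eq:cone}, the derivative of $x_0\mapsto x_j$ maps $\mathcal X^+$ onto the graph of a linear map $G_j\colon\mathcal X^+\to\mathcal X^-$ with $\|G_j\|\le1$.
Thus $D\Psi$ is the product of the $k'$ maps $\Pi D_x\phi_T(x_j,u_j)(I+G_j)$, each within $2\eta$ of $A_+$.
The set $\Psi(Z)$ lies in a ball of radius $\varepsilon\e^{-\gamma k'}$.
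The change of variables formula and \eqref{eq:Hdet} now give
\[
 \operatorname{vol}Z\le C\e^{-(H(\gamma)-\zeta)k'}.
\]
The sets $Z$ cover the ball of radius $E_0$ in $\mathcal X^+$, so $M^k\e^{-(H(\gamma)-\zeta)k'}$ is bounded away from zero.
Since $k/k'\to1-\rho$, we obtain $(1-\rho)r\ge H(\gamma)-\zeta$.
Letting $\zeta\to0$ proves (ii).
\end{IEEEproof}

\begin{remark}\label{rem:lip}
The conditions of \cite[Theorem~1]{KCI} and \cite{SFI} both require $(1-\rho)r>nL_fT$, where $L_f$ is a Lipschitz constant of $f$ in $x$.
Since $\ell_1\le L_fT$, this implies \eqref{eq:main}.
The conclusion of \cite{SFI} is semiglobal, however, while ours is local.
As $\rho\to0$, the threshold in \eqref{eq:main} becomes that of \cite{NEMM}.
Part (ii) with $\gamma=0$ shows that, below the threshold, even keeping the state and input arbitrarily small is impossible.
\end{remark}

\begin{remark}
Buffering future inputs is the idea of packetized predictive control; see, e.g., \cite{QN}.
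In the proof above the packets have a fixed size, and the buffer fills while the attacker saves its budget.
The scheme needs an exact model and an unbounded buffer, and it uses no measurement after $x_0$.
The next theorem determines the rate needed when such prediction is unavailable.
\end{remark}

\subsection{Stabilizability Condition for Linearization-Based Design}

For $\alpha\ge0$, define
\[
 \ell_*:=\frac{\ell_1}{1+\alpha},\qquad \hat\ell_i:=\max\{\ell_i,\ell_*\},\qquad R(\alpha):=\sum_{i=1}^n(\ell_i+\beta\hat\ell_i)^+.
\]

\begin{theorem}\label{thm:robust}
Let Assumptions~\ref{as:plant} and \ref{as:dos} hold, and let $\alpha\ge0$.
Then $(A,B)$ is $\alpha$-robustly stabilizable if and only if
\begin{equation}
 r>R(\alpha)\qquad\text{and}\qquad \luc<-\beta\ell_*.
 \label{eq:robust}
\end{equation}
In that case, the quantizer of Section~\ref{sec:quant} and a linear law $u_k=Kq_k$ suffice.
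\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.}
Put $g_i:=\zeta\hat\ell_i$ and $d_i:=\zeta^2\beta\hat\ell_i$.
Choose $\zeta>1$ so close to one that \eqref{eq:dg} holds and $\luc<-\zeta^2\beta\ell_*$.
We track the unspent attack budget by
\[
 b_k:=(1+\zeta\beta)\kappa+\zeta\beta(k-\chi_k)-\chi_k .
\]
For admissible attacks, Lemma~\ref{lem:dos}(a) gives $b_k\ge(\zeta-1)\rho k\ge0$.
Define
\[
 S_{i,k}:=\e^{-\zeta\hat\ell_ib_k},\qquad X_k:=\e^{-\zeta\ell_*b_k}.
\]
Then \eqref{eq:scale} holds with equality.
Since $\ell_*\le\hat\ell_i\le\hat\ell_1=(1+\alpha)\ell_*$, we have $\overline S_k\le X_k$ and $\underline S_k=X_k^{1+\alpha}$.
Moreover, $X_{k+1}\ge\e^{-\zeta^2\beta\ell_*}X_k$, so \eqref{eq:h1} holds.
Choose $K$ and a norm $W$ in which $A+BK$ has induced norm less than $\e^{-\zeta^2\beta\ell_*}$.
This gives \eqref{eq:h2} with $W_k=W$.
Finally, $X_k\le\e^{-\gamma k}$ with $\gamma:=\zeta(\zeta-1)\rho\ell_*>0$, and Lemma~\ref{lem:loop} applies.

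\emph{Necessity.}
Fix $c,\gamma,\varepsilon,E_0$ and a scheme as in Definition~\ref{def:rob}, and put $\gamma':=\gamma/(1+\alpha)$.
For large $k$, apply the attack of Lemma~\ref{lem:dos}(c), and write $\tau=\tau_k$.
Choose a unit vector $v$ with $\|A^{\tau-1}v\|\ge\e^{\ell_1(\tau-1)}$.
Consider the two remainder sequences with $w_k=\pm c\|x_k\|^{1+\alpha}v$ and $w_j=0$ for $j\ne k$.
They produce the same inputs up to step $k+\tau-1$.
The resulting states $x_{k+\tau}$ therefore differ by $2c\|x_k\|^{1+\alpha}A^{\tau-1}v$, and both have norm at most $\varepsilon\e^{-\gamma k}$.
As $\tau=\beta k+O(1)$, every trajectory with $\|x_0\|\le E_0$, no losses, and $w\equiv0$ satisfies
\begin{equation}
 \|x_k\|\le C\e^{-(\beta\ell_*+\gamma')k}.
 \label{eq:forced}
\end{equation}

If $\luc>-\infty$, take a left eigenvector $\psi^*$ of $A$ with $\psi^*B=0$ whose eigenvalue has modulus $\e^{\luc}$.
Along these trajectories, $|\psi^*x_k|=\e^{\luc k}|\psi^*x_0|$.
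Choosing $\psi^*x_0\ne0$, we get $\luc\le-\beta\ell_*-\gamma'$ from \eqref{eq:forced}.

Next, keep $w\equiv0$, and divide the ball $\|x_0\|\le E_0$ into at most $M^k$ classes according to the first $k$ symbols.
Under the same attack, two initial states in one class receive the same inputs up to step $k+\tau-1$.
By \eqref{eq:forced} and \eqref{eq:goal}, their difference $z$ satisfies
\[
 \|z\|\le2E_0,\qquad \|A^kz\|\le C\e^{-(\beta\ell_*+\gamma')k},\qquad \|A^{k+\tau}z\|\le2\varepsilon\e^{-\gamma'k}.
\]
On the spectral subspace for the modulus $\e^{\ell_i}$, the norm of $A^{-j}$ is at most $Cj^n\e^{-\ell_ij}$ for $j\ge1$.
Using the best of the three bounds, we find that the component of $z$ in this subspace has norm at most
\[
 Ck^n\exp\big(-k(\ell_i+\beta\hat\ell_i+\gamma')^+\big).
\]
Each class is thus contained in a set of volume at most $Ck^{n^2}\exp(-k\sum_i(\ell_i+\beta\hat\ell_i+\gamma')^+)$.
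The classes cover the ball, so
\[
 r\ge\sum_{i=1}^n(\ell_i+\beta\hat\ell_i+\gamma')^+\ge R(\alpha)+\gamma',
\]
which completes the proof of \eqref{eq:robust}.
\end{IEEEproof}

A termwise comparison gives $R(\alpha)\ge H(0)/(1-\rho)$, with equality exactly when no $\ell_i$ lies in $(-\beta\ell_*,\ell_*)$.
A mode in this interval costs extra bits even if it is stable.
The reason is that it can excite the fastest mode through the remainder just as a long outage begins.

\begin{remark}
The necessity part concerns schemes that work for all sequences satisfying \eqref{eq:rem}, including time-varying remainders.
It does not say that an individual known plant needs the rate $R(\alpha)$; that case is settled by Theorem~\ref{thm:exact}.
\end{remark}

\begin{remark}
The extra cost disappears for the attacks of \cite{DT}, which satisfy $\chi_k-\chi_j\le\kappa+\rho(k-j)$ for all $j\le k$.
To see this, let both ends treat packet $k$ as lost whenever the number $s_k$ of previously accepted packets is at least $(1-\rho)k$.
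Then $s_k\le(1-\rho)k+1$.
After the last index $j\le k$ with $s_j\ge(1-\rho)j$, all packets delivered before step $k$ are accepted, so $s_k\ge(1-\rho)k-\kappa-1$.
The effective loss sequence thus lies in the set $\Theta$ from the proof of Theorem~\ref{thm:exact}.
Against these attacks, \eqref{eq:main} suffices for $0$-robust stabilization.
\end{remark}

\subsection{Stabilizability Condition Under Zero-Input Control}

We turn to controllers that apply zero input at packet losses, as in \cite{KCI}.
A \emph{certificate} consists of norms $V_0,V_1$ on $\R^n$ and constants $\nu_0\in(0,1)$, $\nu_1>0$, and $\mu\ge1$ such that, for all $x$,
\begin{gather}
 \min_uV_0(Ax+Bu)\le\nu_0V_0(x),\qquad V_1(Ax)\le\nu_1V_1(x),\qquad V_0(x)\le V_1(x)\le\mu V_0(x),\label{eq:c1}\\
 H(-\ln\nu_0)<r,\label{eq:c2}\\
 \rho_FT\ln\mu+(1-\rho)\ln\nu_0+\rho\ln\nu_1<0.\label{eq:c3}
\end{gather}
When there is no certificate, the attacker can make progress whatever prices $p=(p_F,p_D)$ are assigned to its two resources.

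\begin{lemma}\label{lem:block}
Let Assumptions~\ref{as:plant} and \ref{as:dos} hold, let $r>H(0)$, and suppose that no certificate exists.
Fix $c,\gamma>0$ and a zero-input scheme for \eqref{eq:lin}.
Then there is an integer $L\ge1$ with the following property.
For every $p\in\R_+^2$ and every history ending in a state $x_k\ne0$, one can choose $\tau\in\{1,\dots,L\}$ and labels and remainders for the steps $k,\dots,k+\tau-1$ such that the first label is $0$, the bound \eqref{eq:rem} holds with $\alpha=0$, and
\begin{equation}
 \ln\|x_{k+\tau}\|+\gamma\tau\ge\ln\|x_k\|+1+p\cdot\Delta,\qquad \Delta:=U_{k+\tau}-U_k-\tau a.
 \label{eq:block}
\end{equation}
Moreover, all these labels are $0$ when $p$ lies outside a fixed compact set $\mathcal P$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:block}.
\end{IEEEproof}

\begin{theorem}\label{thm:zero}
Let Assumptions~\ref{as:plant} and \ref{as:dos} hold.
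Then $(A,B)$ is $0$-robustly stabilizable by zero-input schemes if and only if a certificate exists.
In that case, the plant \eqref{eq:plant} is locally exponentially stabilizable by zero-input schemes.
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.}
Denote the left-hand side of \eqref{eq:c3} by $-2\gamma$.
From \eqref{eq:c1}, $\nu_1\ge\e^{\ell_1}>1$.
Together with \eqref{eq:c2}, this shows that $d_i:=-\ln\nu_0$ and $g_i:=\ln\nu_1+\gamma$ satisfy \eqref{eq:dg}.
Take
\[
 S_{i,k}=X_k:=\e^{\gamma k}\mu^{\omega_k}\nu_0^{k-\chi_k}\nu_1^{\chi_k},\qquad W_k:=V_{\theta_{k-1}}.
\]
Then \eqref{eq:scale} holds, and so does \eqref{eq:h1} with $\alpha=0$.

If $\theta_k=0$, let $u_k$ be a minimizer of $V_0(Aq_k+Bu)$ in $(\ker B)^\perp$.
Then $\|u_k\|\le C\|q_k\|$ and $W_{k+1}(Aq_k+Bu_k)\le\nu_0W_k(q_k)$.
If $\theta_k=1$, let $u_k=0$, so that $W_{k+1}(Aq_k)\le\nu_1\mu^{\omega_{k+1}-\omega_k}W_k(q_k)$.
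Hence \eqref{eq:h2} holds with $\lambda=\e^{-\gamma}$.
By Lemma~\ref{lem:dos}(a), $X_k\le\mu^{\kappa_F}(\nu_1/\nu_0)^\kappa\e^{-\gamma k}$, and Lemma~\ref{lem:loop} applies.
The statement about \eqref{eq:plant} follows from the comment after Definition~\ref{def:rob}.

\emph{Necessity.}
Suppose that Definition~\ref{def:rob} holds with $\alpha=0$ and zero-input schemes, but that there is no certificate.
Fix $c,\gamma,\varepsilon,E_0$ and such a scheme.
Theorem~\ref{thm:robust} gives $r>H(0)$, so Lemma~\ref{lem:block} is available.
We concatenate its blocks, with prices proportional to the attacker's debt.
This device comes from approachability theory and queueing control \cite{Bl,Ne}.

Start from $0<\|x_0\|\le E_0$, and use the label $0$ before a step $k_0$ to be chosen below.
We can keep the state nonzero up to step $k_0$ by taking a small $w_k\ne0$ when $Ax_k+Bu_k=0$, and $w_k=0$ otherwise.
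Set $Q_0:=0\in\R^2$.
Block $j$ starts at step $k_j$, uses the price $p_j:=Q_j/(2L^2)$, and produces the vector $\Delta_j$ in \eqref{eq:block}.
We then set $Q_{j+1}:=(Q_j+\Delta_j)^+$.
Since $\|\Delta_j\|^2\le2L^2$, we have $\|Q_{j+1}\|^2\le\|Q_j\|^2+2Q_j\cdot\Delta_j+2L^2$, and therefore
\[
 p_j\cdot\Delta_j\ge\frac{\|Q_{j+1}\|^2-\|Q_j\|^2}{4L^2}-\frac12 .
\]
Summing \eqref{eq:block} over the first $j$ blocks yields
\begin{equation}
 \ln\|x_{k_j}\|+\gamma(k_j-k_0)\ge\ln\|x_{k_0}\|+j/2.
 \label{eq:diverge}
\end{equation}

It remains to make the attack admissible.
A component of $Q_j$ can increase only when $p_j\in\mathcal P$, and then by at most $L$.
The components of $Q_j$ are thus bounded by a constant $\bar Q$ that depends on neither $j$ nor $k_0$.
Also, $Q_j\ge\sum_{i<j}\Delta_i=U_{k_j}-(k_j-k_0)a$.
It follows that
\[
 U_k\le(k-k_0)a+(\bar Q+L)(1,1),\qquad k\ge k_0.
\]
Both components of $a$ are positive, so the right-hand side is at most $(k-2)a$ if $k_0$ is large enough.
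By Lemma~\ref{lem:dos}(b), the attack is then admissible, and \eqref{eq:diverge} contradicts \eqref{eq:goal} as $j\to\infty$.
\end{IEEEproof}

\begin{remark}\label{rem:kci}
The hypotheses of \cite[Theorem~1]{KCI} provide a certificate.
In that paper $M=M_0^n$ with $M_0>\Lambda:=\e^{L_fT}$, and there are a gain $K$, matrices $P_0,P_1\succ0$, and constants $\varphi_0<1<\varphi_1$ such that
\[
 (A+BK)^{\mathsf T}P_0(A+BK)\prec\varphi_0P_0,\quad A^{\mathsf T}P_1A\prec\varphi_1P_1,\quad P_1\preceq\mu_0P_0,\quad P_0\preceq\mu_1P_1.
\]
The stability condition there is \eqref{eq:c3} with
\[
 \mu^2=\mu_0\mu_1,\qquad \nu_0^2=\max\{\varphi_0,\Lambda^2/M_0^2\},\qquad \nu_1^2=\max\{\varphi_1,\Lambda^2\}.
\]
The norms $V_0(x)=(x^{\mathsf T}P_0x)^{1/2}$ and $V_1(x)=(\mu_1x^{\mathsf T}P_1x)^{1/2}$ satisfy \eqref{eq:c1}.
Since $\ell_i\le\ln\Lambda$, we have $H(-\ln\nu_0)\le n\ln M_0=r$.
A slight increase of $\nu_0$ then gives \eqref{eq:c2} and preserves \eqref{eq:c3}.

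Whenever $u=Kx$ meets the first bound in \eqref{eq:c1}, the sufficiency proof works with $Kq_k$ in place of the minimizer.
The law $u_k=(1-\theta_k)Kq_k$ of \cite{KCI} can thus be kept, and only the quantizer changes.
Unlike \eqref{eq:main} and \eqref{eq:robust}, the existence of a certificate is not a closed-form test.
\end{remark}

\section{Numerical Examples}
\label{sec:ex}

We first evaluate the conditions for the Li\'enard system of \cite{KCI},
\[
 \dot x_1=x_2+x_1+\tfrac13x_1^3-\tfrac1{50}x_1^5,\qquad \dot x_2=-x_1+u,
\]
with the values $T=0.1$, $M=36$, and $L_f=10$ used there.
The pair $(A,B)$ is controllable, and $\ell_1=\ell_2=0.05$.

By Remark~\ref{rem:lip}, the condition of \cite{KCI} requires $\rho<1-1/\ln6\approx0.442$ for every gain.
For the gain $K=[-1.81\ \ {-1.90}]$ chosen there, $\varphi_0>0.905$, and it requires $\rho<0.048$.
Theorems~\ref{thm:exact} and \ref{thm:robust} give the same exact bound for every $\alpha$, namely
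\[
 \rho<1-\frac{0.1}{\ln36}\approx0.972.
\]
With one-bit packets, the exact bound is still $1-0.1/\ln2\approx0.856$.

For zero-input control, take coordinates in which $(A,B)$ maps $(z_1,z_2)$ to $(z_2,\,-z_1\det A+z_2\operatorname{tr}A+u)$.
Put $\nu_0:=\e^{-1.74}$ and $V_0=V_1:=\max\{\nu_0|z_1|,|z_2|\}$.
Choosing $u$ to cancel the second coordinate gives the first inequality in \eqref{eq:c1}.
The others hold with $\mu=1$ and $\nu_1=8.4>\det A/\nu_0+\operatorname{tr}A$.
Since $H(1.74)=3.58<\ln36$, this is a certificate for all $\rho\le0.449$, however $\rho$ is divided between frequency and duration.
We have not optimized this certificate.

To see the thresholds separate, consider a controllable pair with $n=2$, $\ell_1=1$, and $\ell_2=0.1$, and let $\rho=1/2$.
Then $H(0)/(1-\rho)=2.2$, $R(1)=2.6$, and $R(0)=3.1$.
The smallest sufficient alphabet has $10$ symbols for a known plant, $14$ for a quadratically bounded remainder, and $23$ for a sector-bounded remainder.

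\section{Conclusion}
\label{sec:concl}

We have found necessary and sufficient conditions for local exponential stabilization over a finite-rate channel under cumulative DoS budgets.
With an exact model, the attack only multiplies the minimum rate by $1/(1-\rho)$.
With a linearization and a remainder bound, long outages can impose an additional cost, which we computed in closed form.
For zero-input control with a sector-bounded remainder, the exact condition is expressed by two norms.
The results assume deterministic schemes, reliable acknowledgements, and no persistent noise.
The rate needed for a prescribed region of attraction, and the zero-input threshold for an individual known plant, are not determined here.

\appendices

\section{Proof of Lemma~\ref{lem:dos}}
\label{app:dos}

(a) The case $k=0$ is trivial.
For $k\ge1$, the attacked part of $[0,t_{k-1}]$ has at most $N(t_{k-1})$ connected components.
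A component of length $s$ contains at most $1+s/T$ sampling instants, so $\chi_k\le N(t_{k-1})+|\mathcal A(t_{k-1})|/T$.
Two lost packets separated by a delivered one lie in different components, so $\omega_k\le N(t_{k-1})$.
Assumption~\ref{as:dos} gives both claims.

(b) For each maximal string $\lF\lD\cdots\lD$, possibly a single $\lF$, that occupies the steps $j,\dots,j'$, use the interval $[t_j,t_{j'}]$.
These intervals block exactly the steps with nonzero labels.
Let $t\in[t_k,t_{k+1})$.
Then $N(t)$ is the first component of $U_{k+1}$, and $|\mathcal A(t)|/T$ is at most the second component of $U_{k+2}$.
Hence $N(t)\le\rho_FTk\le\rho_Ft$ and $|\mathcal A(t)|\le\rho_DTk\le\rho_Dt$.

(c) Let $\tau_k:=\lfloor\beta(k-2-1/(\rho_FT))\rfloor$, and take $k$ so large that $\tau_k\ge1$.
Label the steps $k,\dots,k+\tau_k-1$ with $\lF$ and $\lD$ so that exactly $\lceil i\rho_FT/\rho\rceil$ of the first $i$ labels are $\lF$, for every $i\le\tau_k$.
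This is possible because $0<\rho_FT/\rho<1$, and the first label is $\lF$.
Label all other steps $0$.
For $1\le i\le\tau_k$, the identity $1/\rho=1+1/\beta$ gives
\[
 U_{k+i}\le\Big(\frac i\rho+\frac1{\rho_FT}\Big)a\le(k+i-2)a.
\]
Part (b) now applies.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:quant}}
\label{app:quant}

We first show by induction that $\sum_iy_{i,k}\le Y$.
The sum is unchanged at a loss.
At a delivery with $y_{i_k,k}\ge r$, no truncation occurs in \eqref{eq:update}, and the sum changes by $\sum_ir_i-r\le0$.
At a delivery with $y_{i_k,k}<r$, the sum is less than $nr$ before the update and hence less than $(n+1)r$ after it.
Consequently,
\begin{equation}
 S_{i,k}\le E_{i,k}\le\e^YS_{i,k}.
 \label{eq:ES}
\end{equation}

We now work in the coordinates of \eqref{eq:jordan}.
If $\|x_0\|\le\underline S_0$, then $x_0\in\mathcal Q_0$.
Suppose that $x_k\in\mathcal Q_k$ and $\|w_k\|\le\sigma_0\underline S_k$, and put $z:=O^{-k}(x_k-q_k)$.
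Then $|z_i|\le E_i'$, where $E_i':=E_{i,k}/M$ if $\theta_k=0$ and $i=i_k$, and $E_i':=E_{i,k}$ otherwise.
Since $r_i-d_i\ge\ell_i+\eta$ and $g_i\ge\ell_i+\eta$, the rules \eqref{eq:scale} and \eqref{eq:update} give $E_{i,k+1}\ge\e^{\ell_i+\eta}E_i'$ for either value of $\theta_k$.
As $\Sigma$ commutes with $O$,
\[
 O^{-k-1}(x_{k+1}-\xi_{k+1})=\Sigma z+O^{-k-1}JO^kz+O^{-k-1}w_k.
\]
The $i$th component of the middle term involves only those $z_j$ with $\ell_j=\ell_i$.
By \eqref{eq:ES} and \eqref{eq:jordan}, its modulus is at most $\|J\|\sqrt n\,\e^YS_{i,k}\le\sigma_0S_{i,k}$.
The $i$th component of the whole sum therefore has modulus at most
\[
 \e^{-\eta}E_{i,k+1}+2\sigma_0S_{i,k}\le\e^{-\eta}E_{i,k+1}+(1-\e^{-\eta})S_{i,k+1}\le E_{i,k+1}.
\]
Thus $x_{k+1}\in\mathcal Q_{k+1}$.

Finally, $x_k\in\mathcal Q_k$ implies $\|x_k-q_k\|\le\sqrt n\,\e^Y\overline S_k$.
The coordinate change does not depend on the scale, so returning to the original coordinates only alters the constants.
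\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:loop}}
\label{app:loop}

We argue by induction on $k$.
Suppose that $\|w_j\|\le\sigma\delta\underline S_j$ for all $j<k$, which is vacuous for $k=0$.
By Lemma~\ref{lem:quant} and \eqref{eq:h1}, we have $\|x_j-q_j\|\le C_qC_1\delta X_j$ for $j\le k$ and $\|w_j\|\le\sigma C_1\delta X_j$ for $j<k$.
Put $v_j:=W_j(x_j)/X_j$, and write
\[
 x_{j+1}=(Aq_j+Bu_j)+A(x_j-q_j)+w_j.
\]
Then \eqref{eq:h1} and \eqref{eq:h2} give, for $j<k$,
\[
 v_{j+1}\le\lambda v_j+\frac{(C_1+C_1^2\|A\|)\|x_j-q_j\|+C_1^2\|w_j\|}{X_j}\le\lambda v_j+C\delta.
\]
Also $v_0\le C\delta$, so $v_k\le C\delta/(1-\lambda)$.
Since $\|u_k\|\le C_1(\|x_k\|+\|x_k-q_k\|)$, we obtain $\|x_k\|+\|u_k\|\le C_2\delta X_k$, with $C_2$ independent of $k$, $\delta$, and $c$.
Taking $c:=\sigma/(C_1C_2^{1+\alpha})$, we get
\[
 \|w_k\|\le c\,(C_2\delta X_k)^{1+\alpha}\le\sigma\delta^{1+\alpha}\underline S_k\le\sigma\delta\underline S_k,
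\]
which closes the induction.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:block}}
\label{app:block}

Let $d_*>0$ solve $H(d_*)=r$, and put
\[
 \eta:=\gamma/3,\qquad d(p):=p\cdot a+\eta,\qquad \mathcal P:=\{p\in\R_+^2:\ d(p)\le d_*-\eta\}.
\]
The set $\mathcal P$ is compact, and possibly empty.

\emph{Case $p\notin\mathcal P$.}
We use only the label $0$.
Define $\mathcal X^+$, $\Pi$, $A_+$, and $n_+$ as in the proof of Theorem~\ref{thm:exact}(ii), with $d_*$ in place of $\gamma$.
Let $w_k$ range over the ball of radius $c\|x_k\|$ in $\mathcal X^+$, and set the later remainders to zero.
The vector $\Pi x_{k+\tau}-A_+^{\tau-1}w_k$ depends on $w_k$ only through the symbols at the steps $k+1,\dots,k+\tau-1$, so it takes at most $M^{\tau-1}$ values.
If $\|\Pi x_{k+\tau}\|\le\varrho$ for all these $w_k$, a comparison of volumes gives
\[
 M^{\tau-1}\varrho^{n_+}\ge|\det A_+|^{\tau-1}(c\|x_k\|)^{n_+}.
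\]
By \eqref{eq:Hdet} and $H(d_*)=\ln M$, this means $\varrho\ge c\|x_k\|\e^{-d_*(\tau-1)}$.
Hence some $w_k$ gives
\[
 \|x_{k+\tau}\|\ge c\|\Pi\|^{-1}\e^{-d_*\tau}\|x_k\|.
\]
Fix $\tau\ge1$ with $c\|\Pi\|^{-1}\e^{\eta\tau}\ge\e$.
Since $\Delta=-\tau a$ and $\gamma+p\cdot a=d(p)+2\eta>d_*+\eta$, we obtain \eqref{eq:block}.

\emph{Case $p\in\mathcal P$.}
We use value iteration, in the spirit of the norm constructions for control against adversarial switching \cite{HSL}.
Write $d=d(p)$, $\pi_0:=p_F$, and $\pi_1:=\min\{p_F,p_D\}$.
Thus $\pi_s$ is the lowest price for blocking a packet when the previous loss indicator is $s$.
For $s\in\{0,1\}$, set $V_s^0(x):=\|x\|$ and
\begin{equation}
 V_s^{j+1}(x):=\max\Big\{\|x\|,\ \e^d\min_uV_0^j(Ax+Bu),\ \e^{d-\pi_s}V_1^j(Ax)\Big\}.
 \label{eq:vi}
\end{equation}
By induction, these functions are norms, they are nondecreasing in $j$, and $V_0^j\le V_1^j\le\e^{\pi_0-\pi_1}V_0^j$.
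Let $\Gamma_j(p):=\max_{\|v\|=1}V_0^j(v)$.

Suppose that $\Gamma_j(p)$ is bounded in $j$.
Then $V_s^j$ converges to a norm $V_s$.
By Dini's theorem the convergence is uniform on the unit sphere, so $V_s\le(1+o(1))V_s^j$.
Passing to the limit in \eqref{eq:vi} gives \eqref{eq:c1} with
\[
 \nu_0=\e^{-d},\qquad \nu_1=\e^{\pi_1-d},\qquad \mu=\e^{\pi_0-\pi_1}.
\]
Condition \eqref{eq:c2} holds because $0<d<d_*$.
The left-hand side of \eqref{eq:c3} equals $\rho_FT\pi_0+\rho_D\pi_1-d\le-\eta$.
This is a certificate, contrary to the hypothesis.
Hence $\Gamma_j(p)\to\infty$ for every $p\in\mathcal P$.

If the coefficients in \eqref{eq:vi} change by factors in $[\e^{-\zeta},\e^{\zeta}]$, then $V_s^j$ changes by a factor in $[\e^{-j\zeta},\e^{j\zeta}]$.
Each $\Gamma_j$ is therefore continuous.
The relatively open sets $\{p\in\mathcal P:\Gamma_j(p)>\e/c\}$ increase with $j$ and cover $\mathcal P$.
By compactness, we can fix one $j$ with $\Gamma_j>\e/c$ on all of $\mathcal P$.

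We now construct the block.
Give step $k$ the label $0$, and let $v$ be a unit vector attaining $\Gamma_j(p)$.
By the triangle inequality, one of the choices $w_k=\pm c\|x_k\|v$ gives $V_0^j(x_{k+1})\ge\e\|x_k\|$.
Set the later remainders to zero.
For $i=0,1,\dots$, with $s=\theta_{k+i}$, we maintain the inequality
\begin{equation}
 \e^{di-p\cdot(U_{k+1+i}-U_k)}\,V_s^{j-i}(x_{k+1+i})\ge\e\|x_k\|,
 \label{eq:inv}
\end{equation}
which holds for $i=0$.
If $V_s^{j-i}(x_{k+1+i})=\|x_{k+1+i}\|$, we stop and set $\tau:=i+1$.
This happens at the latest when $i=j$.
Otherwise, the second or third entry in \eqref{eq:vi} attains the maximum.
If the second does, we give step $k+1+i$ the label $0$, which preserves \eqref{eq:inv} whatever input is applied.
If not, we block this step with an allowed label of price $\pi_s$.
The input is then zero, so \eqref{eq:inv} is again preserved.

At the stopping time, \eqref{eq:inv} and $di\le(p\cdot a+\gamma)\tau$ give \eqref{eq:block}.
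We take $L$ to be the larger of $j+1$ and the block length in the first case.
\hfill\IEEEQED

\end{document}
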